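\documentclass[a4paper, 12pt]{article}
\usepackage{fullpage}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[sort&compress]{natbib}
\bibpunct{(}{)}{;}{a}{}{,}

\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\newcommand{\FF}{\mathbb{F}}
\newcommand{\HH}{\mathbb{H}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\prob}{\mathsf{P}}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\newcommand{\ftrue}{f^\star}

\begin{document}

\title{On the necessity of local prior support conditions for Bayesian convergence rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
A local prior support condition is known to give a convergence rate for the pseudo-posterior, in which the likelihood is raised to a power $\kappa<1$. We prove a converse, for density estimation with a prior that does not depend on the sample size. Suppose that the log prior masses of Hellinger and Kullback--Leibler neighborhoods of the truth are comparable. Then, for rates polynomially slower than $n^{-1/2}$ that satisfy a growth condition, local support is necessary as well as sufficient, and no choice of $\kappa\in(0,1]$, even a data-dependent one, gives a better rate. We use this to characterize such Hellinger rates for logistic Gaussian process priors when the true log-density is in the reproducing kernel space and, for Brownian motion, at every continuous positive density. Without comparability the converse fails: under local support at rate $n^{-a_0}$, the exact rate can be $n^{-a(\kappa)}$ for any Lipschitz function $a:[0,1]\to(a_0,1/2]$.

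\medskip

\emph{Keywords and phrases:} Density estimation; Gaussian process; Hellinger distance; lower bound; prior mass; pseudo-posterior.
\end{abstract}

\section{Introduction}
\label{S:intro}

The standard theorems on posterior convergence at a rate $\eps_n$ require prior mass at least $e^{-Cn\eps_n^2}$ on a Kullback--Leibler neighborhood of the true density, together with an entropy or summability condition \citep{ggv2000, shen2001, walker2007}. \citet{mhw2012} ask what the first, local, condition achieves by itself. Their Proposition~3 shows that it gives the rate $\eps_n$ for the pseudo-posterior of \citet{walker.hjort.2001}; see also \citet{zhang2006}, \citet{bpy2019} and \citet{lhuillier2023}. All of these results are upper bounds. For a given prior and a given true density, they leave open whether the local support rate is the actual rate, and whether the genuine posterior, or some other power of the likelihood, could be faster.

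The local condition is not always necessary. It costs a logarithm in parametric models, which \citet[Theorem~2.4]{ggv2000} remove by using ratios of prior masses, and it can fail altogether when the densities have different supports \citep{kleijn.zhao}. The closest work in the converse direction is that of \citet{castillo2008}, who obtains lower bounds by comparing, at a single sample size, an upper bound on the prior mass of a small ball with a lower bound on that of a larger one. That method takes a local support bound as an input. We are not aware of a general theorem that derives local support from the convergence of the posterior.

This note gives such a theorem and determines some of its limits. The prior is the same at every sample size throughout. In Section~\ref{S:necessity} we first show, with no condition on the model, that concentration of the posterior on Kullback--Leibler neighborhoods of radius $\eps_n$ forces local support at the rate $(n^{-1}\sum_{i\leq n}\eps_i^2)^{1/2}$. For Hellinger convergence we assume that the log prior masses of the two kinds of neighborhood are comparable, and call such priors regular. For regular priors, and rates such as $n^{-a}(\log n)^b$ with $0<a<1/2$, local support is equivalent to convergence of the pseudo-posterior, and is implied by convergence of the genuine posterior. Under a stronger form of regularity, a ratio condition characterizes the pseudo-posterior rates all the way to $n^{-1/2}$.

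Section~\ref{S:gauss} proves regularity for logistic Gaussian process priors with continuous paths, provided that the true log-density belongs to the reproducing kernel space or that this space is stable under truncation. The rates are then governed by an $L_2$ concentration function. For the log-Brownian prior mentioned by \citet{mhw2012}, we find exactly which continuous positive densities are recovered at each rate $n^{-a}$. Section~\ref{S:irregular} shows that regularity cannot be dropped: for suitable irregular priors the rate exponent is any prescribed Lipschitz function of the power, with values above the local support exponent and at most $1/2$. So, at nonparametric rates, the bound of Martin, Hong and Walker cannot be improved for any regular prior, while for other priors it can be off by a power of $n$.

\section{Pseudo-posteriors and local support}
\label{S:setup}

Let $Y_1,Y_2,\ldots$ be independent with density $\ftrue$ relative to a $\sigma$-finite measure $\mu$, and let $\Pi$ be a prior on a set $\FF$ of jointly measurable $\mu$-densities. Put $R_n(f)=\prod_{i=1}^n f(Y_i)/\ftrue(Y_i)$ and, for $\kappa\in(0,1]$,
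\[ Z_n^\kappa(A)=\int_A R_n(f)^\kappa\,\Pi(df), \qquad \Pi_n^\kappa(A)=Z_n^\kappa(A)/Z_n^\kappa(\FF), \]
with $\Pi_n^\kappa\equiv0$ if the denominator vanishes. The case $\kappa=1$ is the genuine posterior. We use the divergences
\[ H(\ftrue,f)^2=\int(\sqrt{\ftrue}-\sqrt f)^2\,d\mu, \quad K(\ftrue,f)=\int \ftrue\log\frac{\ftrue}{f}\,d\mu, \quad V(\ftrue,f)=\int \ftrue\Bigl(\log\frac{\ftrue}{f}\Bigr)^2 d\mu, \]
and omit the arguments when describing sets of densities $f$. Let
\[ B(r)=\{K\leq r^2,\ V\leq r^2\}, \qquad G(r)=\Pi(H\leq r). \]
Since $H^2\leq K$, we have $\Pi(B(r))\leq G(r)$.

A \emph{rate} is a positive sequence $\eps_n$ that is nonincreasing and tends to zero, with $n\eps_n^2$ nondecreasing. In particular, $n\eps_n^2$ is bounded away from zero. The prior has \emph{local support at rate $\eps_n$} if, for some $M,C>0$ and all large $n$,
\begin{equation}
\label{eq:support}
\Pi(B(M\eps_n))\geq e^{-Cn\eps_n^2}.
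\end{equation}
Up to the constant $M$, this is the hypothesis of Proposition~3 in \citet{mhw2012}. We say that $\Pi_n^\kappa$ \emph{converges at rate $\eps_n$} if $\Pi_n^\kappa(H\leq M_n\eps_n)\to1$ in probability for every $M_n\to\infty$. The same definition applies to $\Pi_n^{\hat\kappa_n}$, where $\hat\kappa_n$ always denotes an arbitrary statistic with values in $(0,1]$.

The lemma below is a version, uniform in $\kappa$, of the principle that sets of very small prior mass have small posterior mass \citep{barron1988, ghosalvaart2007, castillo2008}.

\begin{lemma}
\label{lem:basic}
Let $A,B\subseteq\FF$ be measurable, with $B\subseteq\{K\leq r^2\}$, and let $t\geq1$. With probability at least $1-2/t$, simultaneously for all $\kappa\in(0,1]$,
\begin{equation}
\label{eq:twobounds}
Z_n^\kappa(A)\leq t\,\Pi(A) \quad\text{and}\quad Z_n^\kappa(\FF)\geq \Pi(B)\,e^{-t(nr^2+1)}.
\end{equation}
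Consequently, if $\prob\{\Pi_n^{\hat\kappa_n}(A)\geq p\}\geq p$ for some $p>0$, then $\Pi(A)>0$ and
\begin{equation}
\label{eq:compare}
\Pi(B)\leq e^{C_p(nr^2+1)}\,\Pi(A),
\end{equation}
where $C_p$ depends only on $p$.
\end{lemma}

\begin{proof}
The bounds in \eqref{eq:twobounds} are trivial for sets of prior mass zero. Otherwise, let $\Pi^A$ and $\Pi^B$ be the prior conditioned on $A$ and on $B$. By Jensen's inequality,
\[ Z_n^\kappa(A)\leq\Pi(A)\Bigl(\int R_n\,d\Pi^A\Bigr)^\kappa, \qquad Z_n^\kappa(\FF)\geq\Pi(B)\exp\Bigl(-\int\log^-R_n\,d\Pi^B\Bigr). \]
We have $\E R_n\leq1$ and $\E\log^-R_n=nK+\E\log^+R_n\leq nK+1$. Markov's inequality, applied to the two integrals, gives \eqref{eq:twobounds}. Now take $t=4/p$. The event \eqref{eq:twobounds} then meets the event $\{\Pi_n^{\hat\kappa_n}(A)\geq p\}$. Hence $\Pi(A)>0$ and $p\,\Pi(B)\leq te^{t(nr^2+1)}\Pi(A)$.
\end{proof}

We record two facts for later use. First, \eqref{eq:support} and \eqref{eq:twobounds} imply
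\begin{equation}
\label{eq:denominator}
Z_n^\kappa(\FF)\geq\exp\{-O_P(n\eps_n^2)\}.
\end{equation}
Second, let $k=\min(\kappa,1-\kappa)$. Then $x^\kappa y^{1-\kappa}\leq\kappa x+(1-\kappa)y-k(\sqrt x-\sqrt y)^2$ for $x,y\geq0$. For $\kappa\leq1/2$ this is the weighted arithmetic--geometric mean inequality for $\sqrt{xy}$ and $y$, and the other case is symmetric. Integration gives the familiar bound
\begin{equation}
\label{eq:numerator}
\E Z_n^\kappa(A)\leq\int_A e^{-knH(\ftrue,f)^2}\,\Pi(df).
\end{equation}

\section{Necessity of local support}
\label{S:necessity}

The idea is to use \eqref{eq:compare} recursively. For the set $B$ at sample size $n$ we take the set on which the posterior was concentrated at an earlier sample size. This relates two prior masses, neither of which is known in advance, and the resulting deterministic inequalities can be chained. A similar summation over scales relates local and global entropy in \citet{yang.barron.1999}. Our first result needs no condition on the model.

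\begin{proposition}
\label{prop:kl}
Let $\eps_n$ be a rate and let $A_n\subseteq\{K\leq\eps_n^2\}$ be measurable. Suppose that $\prob\{\Pi_n^{\hat\kappa_n}(A_n)\geq p\}\geq p$ for some $p>0$ and all large $n$. Then, for some $C>0$ and all large $n$,
\[ \Pi(A_n)\geq e^{-Cn\bar\eps_n^2}, \quad\text{where}\quad \bar\eps_n^2=\frac1n\sum_{i=1}^n\eps_i^2. \]
In particular, if $A_n=B(\eps_n)$, then $\Pi$ has local support at rate $\bar\eps_n$.
\end{proposition}

\begin{proof}
Let the hypothesis hold for $n\geq n_0$, so that $u_n=-\log\Pi(A_n)$ is finite for these $n$. For $n\geq2n_0$ put $m=\lceil n/2\rceil$. Then $n\eps_m^2\leq2m\eps_m^2\leq2n\eps_n^2$ and $n-m\geq n/3$. By \eqref{eq:compare} with $A=A_n$ and $B=A_m$, there is a constant $C_1$ such that
\[ u_n\leq u_m+C_1n\eps_n^2\leq u_m+3C_1\sum_{i=m+1}^n\eps_i^2. \]
Iterating until the index lies in $[n_0,2n_0)$ gives $u_n\leq3C_1n\bar\eps_n^2+O(1)$. The last claim follows because $\eps_n\leq\bar\eps_n$.
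\end{proof}

Since $i\eps_i^2\leq n\eps_n^2$ for $i\leq n$, we always have $\bar\eps_n^2\leq(1+\log n)\eps_n^2$. Thus the logarithm that the local condition loses in smooth parametric models is the most it can ever lose, when convergence is measured by the sets $B(r)$. Nothing is lost if, for some $c,\gamma>0$,
\begin{equation}
\label{eq:growth}
n\eps_n^2\geq c\,(n/m)^\gamma\,m\eps_m^2 \quad\text{for all } m\leq n,
\end{equation}
for then $\bar\eps_n=O(\eps_n)$. Every rate of order $n^{-a}(\log n)^b$, with $0<a<1/2$, satisfies \eqref{eq:growth}.

To treat Hellinger convergence we need a link between the two kinds of neighborhood. Call $\Pi$ \emph{regular at $\ftrue$, with exponent $\theta\geq1$}, if there is $L\geq1$ such that
\begin{equation}
\label{eq:regular}
\Pi(B(Lr))\geq L^{-1}G(r)^\theta, \qquad 0<r\leq1/L.
\end{equation}
This is a local condition, and it does not say that either mass is large. It holds with $\theta=1$ if $\ftrue/f$ is bounded uniformly over $\FF$, since $K$ and $V$ are then at most a constant times $H^2$. When $\theta>1$, the set $B(Lr)$ may carry only a very small fraction of the mass of the Hellinger ball. This freedom will be used in Section~\ref{S:gauss}.

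\begin{proposition}
\label{prop:main}
Let $\Pi$ be regular at $\ftrue$, and let the rate $\eps_n$ satisfy \eqref{eq:growth}. The following are equivalent.
\begin{enumerate}
\item[\rm(a)] $\Pi$ has local support at rate $\eps_n$.
\item[\rm(b)] $\Pi_n^\kappa$ converges at rate $\eps_n$ for every $\kappa\in(0,1)$.
\item[\rm(c)] $\Pi_n^{\hat\kappa_n}$ converges at rate $\eps_n$ for some sequence of statistics $\hat\kappa_n\in(0,1]$.
\end{enumerate}
\end{proposition}

\begin{proof}
That (a) implies (b) is the known direction. It follows from \eqref{eq:denominator} and from \eqref{eq:numerator} with $A=\{H>M_n\eps_n\}$. Clearly (b) implies (c).

Assume (c). There is an $M$ such that $\prob\{\Pi_n^{\hat\kappa_n}(H\leq M\eps_n)\geq1/2\}\geq1/2$ for all large $n$. Otherwise this would fail for $M=j$ at some $n_j$, with $n_1<n_2<\cdots$, and taking $M_n=j$ for $n_j\leq n<n_{j+1}$ would contradict (c). By Lemma~\ref{lem:basic}, there are $C_1$ and $n_0$ such that $G(M\eps_n)>0$ and
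\begin{equation}
\label{eq:key}
\Pi(B(r))\leq e^{C_1(nr^2+1)}\,G(M\eps_n), \qquad r>0,\quad n\geq n_0.
\end{equation}
Increase $n_0$ so that $M\eps_{n_0}\leq1/L$, and put $u_n=-\log G(M\eps_n)$. Fix an integer $q\geq3$ with $\theta c^{-1}(2/q)^\gamma\leq1/2$. For $n\geq qn_0$ let $m=\lceil n/q\rceil$, so that $n_0\leq m\leq2n/q$ and $n\eps_m^2\leq qn\eps_n^2$. Apply \eqref{eq:key} with $r=LM\eps_m$, and then \eqref{eq:regular}, to get
\[ u_n\leq\theta u_m+\log L+C_1(L^2M^2n\eps_m^2+1)\leq\theta u_m+C_2n\eps_n^2, \]
with $C_2$ independent of $n$. By \eqref{eq:growth} and the choice of $q$, the ratios $x_n=u_n/(n\eps_n^2)$ satisfy $x_n\leq x_m/2+C_2$. Induction gives
\[ x_n\leq\max\Bigl(2C_2,\ \max_{n_0\leq i<qn_0}x_i\Bigr), \qquad n\geq n_0. \]
Thus $u_n=O(n\eps_n^2)$, and one more use of \eqref{eq:regular} yields (a).
\end{proof}

Statement (c) includes $\hat\kappa_n\equiv1$. So, for regular priors and rates satisfying \eqref{eq:growth}, every rate of the genuine posterior is a local support rate, and hence a rate of every pseudo-posterior. We do not claim that (a) gives convergence when $\kappa=1$; see \citet{bsw1999} for what can go wrong there. Note also that a rate concerns all large $n$. When (a) fails, the conclusion is that convergence is slower along a subsequence.

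For rates close to $n^{-1/2}$, absolute prior masses must be replaced by ratios. The next result shows that a ratio condition of the kind introduced by \citet[Theorem~2.4]{ggv2000} is then exactly the right one.

\begin{proposition}
\label{prop:ratio}
Let $\Pi$ be regular at $\ftrue$ with exponent $\theta=1$, and let $\eps_n$ be any rate. Then each of {\rm(b)} and {\rm(c)} is equivalent to the existence of $M,C>0$ such that, for all large $n$,
\begin{equation}
\label{eq:ratio}
G(r)\leq Ce^{Cnr^2}\,G(M\eps_n) \quad\text{for all } r>0.
\end{equation}
For $\eps_n=n^{-1/2}$, this holds if and only if $G$ is positive and $\sup_{r>0}G(2r)/G(r)<\infty$.
\end{proposition}

\begin{proof}
The derivation of \eqref{eq:key} from (c) did not use \eqref{eq:growth}. Together with \eqref{eq:regular}, it gives \eqref{eq:ratio} for $r\leq1/L$. Larger $r$ are covered by increasing $C$, because $G\leq1$ and $G(1/L)>0$.

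Now assume \eqref{eq:ratio}, which forces $G$ to be positive. Fix $\kappa\in(0,1)$, and let $k=\min(\kappa,1-\kappa)$, $\eta=\min\{1,k/(4C)\}$ and $m=\lceil\eta n\rceil$. Then $\rho=M\eps_m$ is at most $M\eta^{-1/2}\eps_n$. For large $n$, \eqref{eq:ratio} at sample size $m$ gives $G(r)\leq Ce^{knr^2/2}G(\rho)$. By \eqref{eq:numerator} and Fubini's theorem,
\[ \E Z_n^\kappa(H>s)\leq\int_s^\infty 2knr\,e^{-knr^2}G(r)\,dr\leq2Ce^{-kns^2/2}\,G(\rho). \]
On the other hand, \eqref{eq:twobounds} with $B=B(L\rho)$ and \eqref{eq:regular} give $Z_n^\kappa(\FF)\geq G(\rho)\exp\{-O_P(n\eps_n^2)\}$. The factor $G(\rho)$ cancels in the ratio, and $s=M_n\eps_n$ gives (b).

Finally, let $\eps_n=n^{-1/2}$. For small $s$, taking $n=\lceil M^2/s^2\rceil$ and $r=2s$ in \eqref{eq:ratio} bounds $G(2s)/G(s)$. For the remaining $s$ this ratio is bounded by positivity. Conversely, if the ratio is bounded, then $G(r)\leq C(r\sqrt n)^DG(n^{-1/2})$ for $r\geq n^{-1/2}$ and some $C,D$. This implies \eqref{eq:ratio}.
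\end{proof}

\section{Logistic Gaussian process priors}
\label{S:gauss}

Let $\mu$ be Lebesgue measure on $[0,1]^d$, and write $f_v=e^v/\int e^v$ for a continuous function $v$. Let $W$ be a centered Gaussian process with continuous paths, with law $Q$ and reproducing kernel Hilbert space $\HH$. The prior $\Pi$ is the law of $f_W$. Likelihood ratios are unbounded here, so regularity needs a proof.

Assume that $\ftrue$ is continuous and positive. Put $w=\log\ftrue$ and $I=[\min w-1,\,\max w+1]$, and let $\tau$ map each real number to the nearest point of $I$. Additive constants do not affect $f_v$, so we use the seminorm $|h|_\HH=\inf_{c\in\mathbb R}\|h-c\|_\HH$, where the norm is infinite outside $\HH$. We assume that
\begin{equation}
\label{eq:gp}
|w|_\HH<\infty, \quad\text{or}\quad |\tau\circ h|_\HH\leq C|h|_\HH \ \text{ for some $C>0$ and all $h$}.
\end{equation}
The first alternative puts no restriction on the process. The second holds for Brownian motion, whatever $\ftrue$ is. Define $\Psi(r)=2+\phi(r)+\alpha(r)$, where
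\begin{align*}
\phi(r)&=-\log Q\bigl(\{v:\|v-\textstyle\int v\|_2\leq r\}\bigr), \\
\alpha(r)&=\inf\{|h|_\HH^2:\ h \text{ takes values in } I,\ \|h-w\|_2\leq r\}.
\end{align*}
This nonincreasing function is an $L_2$ counterpart of the supremum-norm concentration function used for density estimation by \citet{vaart.zanten.2008}.

We use three standard facts about a closed symmetric convex set $U$ of continuous functions. First, $Q(h+U)\geq e^{-\|h\|_\HH^2/2}Q(U)$ for $h\in\HH$, by the Cameron--Martin formula. Second, $Q(U+T\HH_1)\geq\Phi\{\Phi^{-1}(Q(U))+T\}$, where $\HH_1$ is the unit ball of $\HH$ and $\Phi$ is the standard normal distribution function \citep{borell1975}. Third, $Q(U\cap U')\geq Q(U)Q(U')$ for any other such set $U'$ \citep{royen2014}. The first two give the following covering lemma, whose argument is taken from \citet{kuelbs.li.1993} and \citet{vaart.zanten.2008}.

\begin{lemma}
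\label{lem:cover}
Let $U$ be closed, symmetric and convex, with $Q(U)\geq e^{-y}$, and let $x\geq0$. There are $h_1,\ldots,h_N\in\HH$, with $\|h_i\|_\HH^2\leq4(x+y)$ and $N\leq e^{2x+3y}$, such that the sets $h_i+3U$ cover all but $e^{-x}/2$ of the mass of $Q$.
\end{lemma}

\begin{proof}
Let $T=\sqrt{2x}+\sqrt{2y}$. Since $\Phi(-z)\leq e^{-z^2/2}/2$ for $z\geq0$, Borell's inequality gives $Q(U+T\HH_1)\geq1-e^{-x}/2$. Take a maximal family in $T\HH_1$ whose pairwise differences are outside $2U$. The sets $h_i+U$ are disjoint and each has mass at least $e^{-T^2/2-y}$, which bounds $N$. By maximality, the sets $h_i+3U$ cover $U+T\HH_1$.
\end{proof}

Fix $b\geq1$ with $Q(\|v\|_\infty\leq b)\geq1/2$, and set
\[ U_r=\{v:\|v\|_\infty\leq5b,\ \|v-\textstyle\int v\|_2\leq r\}. \]
The correlation inequality gives $e^{-\phi(r)}/2\leq Q(U_r)\leq e^{-\phi(r)}$. We also need an elementary estimate. If $f$ is a density and $g=fe^z/\int fe^z$ for a bounded function $z$, then
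\begin{equation}
\label{eq:tilt}
K(f,g)\leq\int f(e^z-1-z)\leq e^{\|z\|_\infty}\int fz^2, \qquad V(f,g)\leq\int fz^2+K(f,g)^2.
\end{equation}

\begin{lemma}
\label{lem:gauss}
Under \eqref{eq:gp}, there is $L\geq1$ such that, for $0<r\leq1$,
\[ \Pi(B(Lr))\geq e^{-\Psi(r)} \quad\text{and}\quad \Psi(Lr)\leq L\{1-\log G(r)\}. \]
In particular, $\Pi$ is regular at $\ftrue$.
\end{lemma}

\begin{proof}
For the first bound we may assume $\alpha(r)<\infty$. Choose $h$ admissible in the definition of $\alpha(r)$, and a constant $c$, with $\|h-c\|_\HH^2\leq\alpha(r)+1$. Then $Q(h-c+U_r)\geq e^{-\Psi(r)}$. If $v=h-c+u$ with $u\in U_r$, then $f_v$ is proportional to $\ftrue e^z$, where $z=h-w+u-\int u$. Here $\|z\|_\infty\leq|I|+10b$ and $\|z\|_2\leq2r$. By \eqref{eq:tilt}, $f_v\in B(Lr)$ for a suitable $L$.

For the second bound we may assume that $\psi=-\log G(r)$ is finite. Let $A=\{v:H(\ftrue,f_v)\leq r\}$, so that $Q(A)=e^{-\psi}$, and put $e_v=|\tau(\log f_v)-w|$. The map $y\mapsto\tau(2\log y)$ is Lipschitz on $(0,\infty)$, with constant $C_0$, say. Therefore
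\begin{equation}
\label{eq:truncated}
\|e_v\|_2\leq C_0r, \qquad v\in A.
\end{equation}
The difficulty is that this controls only a truncation of $\log f_v$. We remove the truncation by taking the difference of two paths that are at bounded uniform distance.

Apply Lemma~\ref{lem:cover} with $U=\{\|v\|_\infty\leq b\}$, $y=\log2$ and $x=\psi$. At most $8e^{2\psi}$ uniform balls of radius $3b$ cover at least half of the mass of $A$. So one of them meets $A$ in a set $A'$ with $Q(A')\geq e^{-3\psi}/16$. For $v,v'\in A'$ we have $\|v-v'\|_\infty\leq6b$, and hence $|\log f_v-\log f_{v'}|\leq12b$. In fact,
\[ |\log f_v-\log f_{v'}|\leq12b\,(e_v+e_{v'}) \quad\text{pointwise}. \]
Indeed, where both logarithms lie in $I$ this follows from the triangle inequality, and elsewhere $e_v+e_{v'}\geq1$. The left side is $|v-v'-c|$ for a constant $c$, and the mean is the constant closest in $L_2$. Thus \eqref{eq:truncated} shows that $(v-v')/\sqrt2\in U_{L_1r}$, with $L_1=24bC_0$. If $W'$ is an independent copy of $W$, then $(W-W')/\sqrt2$ has law $Q$. Consequently,
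\begin{equation}
\label{eq:centered}
Q(U_{L_1r})\geq Q(A')^2\geq e^{-6\psi-6},
\end{equation}
and $\phi(L_1r)\leq6\psi+6$.

It remains to bound $\alpha$. Under the first alternative in \eqref{eq:gp}, $\alpha\leq|w|_\HH^2$. Under the second, apply Lemma~\ref{lem:cover} with $U=U_{L_1r}$, $y=6\psi+6$ and $x=\psi$. The covering meets $A$, so some $v\in A$ equals $h+u$, with $\|h\|_\HH^2\leq28(\psi+1)$ and $u\in3U_{L_1r}$. For a constant $c$, we then have $\log f_v=h+c+(u-\int u)$. Since $\tau$ is a contraction, \eqref{eq:truncated} gives $\|\tau(h+c)-w\|_2\leq(3L_1+C_0)r$. Hence $\alpha\{(3L_1+C_0)r\}\leq28C^2(\psi+1)$, and the second bound follows for $L$ large enough.

Finally, the two bounds give $\Pi(B(L^2r))\geq e^{-L}G(r)^L$ for $r\leq1/L$, which is regularity.
\end{proof}

\begin{proposition}
\label{prop:gauss}
Let $\Pi$ be the logistic Gaussian process prior above, let $\ftrue$ be continuous and positive, and assume \eqref{eq:gp}. Let the rate $\eps_n$ satisfy \eqref{eq:growth}, and let $\kappa\in(0,1]$. Then $\Pi_n^\kappa$ converges at rate $\eps_n$ if and only if
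\begin{equation}
\label{eq:concentration}
\Psi(M\eps_n)=O(n\eps_n^2) \quad\text{for some } M>0.
\end{equation}
\end{proposition}

\begin{proof}
By Lemma~\ref{lem:gauss} and the inequality $\Pi(B(r))\leq G(r)$, condition \eqref{eq:concentration} is equivalent to \eqref{eq:support}. So Proposition~\ref{prop:main} gives everything except sufficiency when $\kappa=1$.

For that case, let $M_n\to\infty$ and $r=M\eps_n$. Apply Lemma~\ref{lem:cover} with $U=U_r$, $y=\phi(r)+\log2$ and $x=M_nn\eps_n^2$. By \eqref{eq:concentration}, $N\leq e^{3x}$ for large $n$. Put $f_i=f_{h_i}$ and $\FF_i=\{f_v:v\in h_i+3U_r\}$. Every member of $\FF_i$ is at least $f_i/\Lambda$, where $\Lambda=e^{30b}$. Let
\[ E_i=\{f_i>4\Lambda\|\ftrue\|_\infty\}, \qquad p_i=\int_{E_i}f_i. \]
If $g$ is a mixture of members of $\FF_i$, then $g\geq4\ftrue$ on $E_i$, so $H(\ftrue,g)^2\geq\int_{E_i}g/4\geq p_i/(4\Lambda)$. Each $f\in\FF_i$ is proportional to $f_ie^z$, with $\|z\|_\infty\leq30b$ and $\|z\|_2\leq3r$. Splitting the integral in \eqref{eq:tilt} over $E_i$ and its complement gives $H(f_i,f)^2\leq C_1(p_i+r^2)$. By convexity, the same bound holds for $H(f_i,g)^2$. The triangle inequality now yields
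\[ H(\ftrue,f)\leq C_2\{H(\ftrue,g)+r\} \]
for all such $f$ and $g$, with $C_2$ independent of $i$ and $n$.

Suppose that $\FF_i$ meets $\{H>M_n\eps_n\}$. For large $n$, every mixture $g$ of members of $\FF_i$ then has $H(\ftrue,g)\geq\delta:=M_n\eps_n/(2C_2)$. We use the martingale argument of \citet{walker2004}, as in \citet[Section~4]{mhw2012}. Let $D_{i,l}=\int_{h_i+3U_r}R_l(f_v)\,Q(dv)$. The ratio $D_{i,l}/D_{i,l-1}$ equals $g(Y_l)/\ftrue(Y_l)$ for a mixture $g$ determined by $Y_1,\ldots,Y_{l-1}$. Successive conditioning gives $\E D_{i,n}^{1/2}\leq(1-\delta^2/2)^n$. The paths outside the covering contribute at most $e^{-x}$ to $\E Z_n^1(\FF)$. Therefore, for large $n$,
\[ \E\{Z_n^1(H>M_n\eps_n)^{1/2}\}\leq e^{-x/2}+e^{3x-n\delta^2/2}\leq2e^{-x/2}. \]
So $Z_n^1(H>M_n\eps_n)\leq e^{-x/2}$ with probability tending to one, and \eqref{eq:denominator} finishes the proof.
\end{proof}

For these priors, \citet{vaart.zanten.2008} give Hellinger upper bounds through the supremum-norm concentration function. The density estimation lower bounds of \citet{castillo2008} are for the supremum distance, and do not exclude faster Hellinger convergence. Lower bounds for particular Gaussian series priors are given by \citet{rousseau.szabo.2017}. Proposition~\ref{prop:gauss} uses the same distance and the same condition in both directions. When $|w|_\HH<\infty$, it says that the $L_2$ small ball probability alone decides which rates satisfying \eqref{eq:growth} are attained. For Brownian motion the criterion can be made explicit at every continuous positive density.

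\begin{proposition}
\label{prop:brownian}
Let $W$ be Brownian motion on $[0,1]$, let $\ftrue$ be continuous and positive, and let $\kappa\in(0,1]$ and $0<a<1/2$. Then $\Pi_n^\kappa$ converges at rate $n^{-a}$ if and only if
\[ a\leq\frac14 \quad\text{and}\quad \int_0^{1-t}\{\ftrue(y+t)-\ftrue(y)\}^2\,dy=O(t^{4a}) \ \text{ as } t\downarrow0. \]
\end{proposition}

\begin{proof}
Here $|h|_\HH=\|h'\|_2$ for absolutely continuous $h$. Composition with $\tau$ increases neither $\|h'\|_2$ nor $\|h-w\|_2$. So \eqref{eq:gp} holds, and the range restriction in $\alpha$ can be omitted. By monotonicity, \eqref{eq:concentration} with $\eps_n=n^{-a}$ says that $\Psi(r)=O(r^{2-1/a})$ as $r\downarrow0$.

Expansion in cosines gives $\|W-\int W\|_2^2=\sum_{j\geq1}\xi_j^2/(\pi j)^2$, with $\xi_j$ independent standard normal. This is the Cram\'er--von Mises distribution, for which $\phi(r)\sim1/(8r^2)$ \citep{anderson.darling.1952}. Hence $\phi(r)=O(r^{2-1/a})$ if and only if $a\leq1/4$.

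Next, by taking $r$ proportional to $t^{2a}$, we see that $\alpha(r)=O(r^{2-1/a})$ if and only if
\[ \inf_h\{\|w-h\|_2+t\|h'\|_2\}=O(t^{2a}). \]
This infimum lies between two constant multiples of $\sup_{0<s\leq t}\|w(\cdot+s)-w\|_{L_2[0,1-s]}$ \citep[Chapter~6, Theorem~2.4]{devore.lorentz}. Finally, the increments of $w$ and $\ftrue$ are comparable, because $\ftrue$ is bounded away from zero and infinity.
\end{proof}

\section{Rates for irregular priors}
\label{S:irregular}

For regular priors, all powers $\kappa\in(0,1)$ share the same rates satisfying \eqref{eq:growth}, and local support identifies them. Both conclusions can fail without regularity.

\begin{proposition}
\label{prop:irregular}
Let $\ftrue$ be the uniform density on $(0,1]$, let $0<a_0<1/2$, and let $a:[0,1]\to(a_0,1/2]$ be Lipschitz. There is a prior on countably many step densities, all bounded by $3$, with the following properties.
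\begin{enumerate}
\item[\rm(i)] It has local support at rate $n^{-a_0}$, and at no rate that is $o(n^{-a_0})$.
\item[\rm(ii)] For every $\kappa\in(0,1]$ and every $M_n\to\infty$,
\[ \Pi_n^\kappa\bigl(M_n^{-1}n^{-a(\kappa)}\leq H\leq M_nn^{-a(\kappa)}\bigr)\to1 \quad\text{in probability}. \]
\end{enumerate}
\end{proposition}

The prior is built in levels. Densities at level $j$ vanish on $(0,2^{-j}]$, so the smallest observation selects a level with $2^j$ of order $n$. On the adjacent interval, cells are switched on at random, a device borrowed from \citet{bsw1999}. A second index $t$ trades the probability that a cell is on against its height. Only the height is raised to the power $\kappa$, and this makes the pseudo-posterior select $t\approx\kappa$.

\begin{proof}
\emph{Construction.} Let $\underline a=\min a>a_0$, and choose
\[ 1-2\underline a<\lambda_1<\lambda_2<\lambda_3=1-2a_0. \]
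Let $s$ equal $0$ on $(0,1/2]$, $1$ on $(1/2,3/4]$, and $-1$ on $(3/4,1]$. Put $N_j=2^j$ and $E_j=(2^{-j},2^{1-j}]$, and split $E_j$ into $j$ equal cells. For $j\geq2$ and $t\in\{0,1/j,\ldots,1\}$, let $\xi_1,\ldots,\xi_j$ be independent Bernoulli variables with mean $\exp(-t^2N_j^{\lambda_1})$, and define
\[ g=\begin{cases}
0 & \text{on } (0,2^{-j}],\\
\xi_l\exp\{-2(1-t)N_j^{\lambda_1}\} & \text{on the $l$th cell of } E_j,\\
1+\frac12N_j^{-a(t)}s & \text{on } (2^{1-j},1].
\end{cases} \]
Then $1/2\leq1-2/N_j\leq\int g\leq1$. Let $\Pi_{j,t}$ be the law of the density $f=g/\int g$, which is bounded by $3$. With $g_j=1+\frac12N_j^{-a_0}s$, the prior is
\[ \Pi\propto\sum_{j\geq2}\sum_t\exp(-N_j^{\lambda_2})\,\Pi_{j,t}+\sum_{j\geq2}\exp(-N_j^{\lambda_3})\,\delta_{g_j}. \]
Every density drawn from $\Pi_{j,t}$ satisfies
\begin{equation}
\label{eq:distance}
\tfrac18N_j^{-a(t)}\leq H(\ftrue,f)\leq3N_j^{-a(t)}.
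\end{equation}
The lower bound follows from $2H\geq\|f-1\|_1\geq\int sf\geq N_j^{-a(t)}/4$. For the upper bound, use $H\leq2\|\sqrt g-1\|_2$, together with $\|\sqrt g-1\|_2^2\leq2/N_j+N_j^{-2a(t)}/8$ and $a(t)\leq1/2$.

\emph{Local support.} The densities drawn from $\Pi_{j,t}$ have $K=\infty$. Direct calculation gives $g_j\in B(N_j^{-a_0})$ and $K(\ftrue,g_j)\geq N_j^{-2a_0}/16$. Choosing $j$ with $n\leq N_j<2n$ proves \eqref{eq:support} at rate $n^{-a_0}$. If $\eps_n=o(n^{-a_0})$, then $B(M\eps_n)$ contains only those $g_j$ for which $N_j/n$ exceeds a sequence tending to infinity. Thus $-\log\Pi(B(M\eps_n))$ is of larger order than $n^{\lambda_3}$, and \eqref{eq:support} fails. This proves (i).

\emph{The data.} Define $J$ by $\min_iY_i\in E_J$, and let $S\geq1$ be the number of observations in $E_J$. Since $n\min_iY_i$ has an exponential limit law, $N_J/n$ and $n/N_J$ are both $O_P(1)$. For fixed $x$, on the event $\{\min_iY_i\leq x/n\}$, the interval $E_J$ lies in $(0,2x/n]$ and its cells have length at most $x/\{n\log_2(n/x)\}$. The expected number of observations in $(0,2x/n]$ is $2x$, and the expected number of pairs of them within that length of each other tends to zero. As $x$ is arbitrary, $S=O_P(1)$, and the $S$ observations occupy distinct cells with probability tending to one.

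Let $\ell_n(\delta)=\sum_i\log\{1+\delta s(Y_i)\}$ and $\Delta_n=5n^{-1}\{\sum_is(Y_i)\}^2=O_P(1)$. For $|z|\leq1/2$ we have $z-z^2\leq\log(1+z)\leq z-z^2/3$. So, whenever $\sum_is(Y_i)^2\geq n/3$,
\begin{equation}
\label{eq:loglik}
-\Delta_n-2n\delta^2\leq\ell_n(\delta)\leq\Delta_n-n\delta^2/18, \qquad 0\leq\delta\leq1/2.
\end{equation}
We work on the event, of probability tending to one, that \eqref{eq:loglik} holds, $J\geq2$, and the cells are distinct. At all levels $j\geq J$, the normalization of $g$ changes the log-likelihood by
\[ 0\leq-n\log\textstyle\int g\leq4n/N_J=O_P(1). \]

\emph{Selection of the level.} Fix $\kappa\in(0,1]$, and write $Z_{j,t}=\int R_n^\kappa\,d\Pi_{j,t}$. For $j<J$ the smallest observation has density zero, so $Z_{j,t}=0$. For $j=J$ the likelihood vanishes unless all $S$ occupied cells are on, which has probability $\exp(-St^2N_J^{\lambda_1})$. Since $t^2+2\kappa(1-t)=(t-\kappa)^2+\kappa(2-\kappa)$, it follows from \eqref{eq:loglik} that, uniformly in $t$,
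\begin{equation}
\label{eq:select}
\log Z_{J,t}=-SN_J^{\lambda_1}\{(t-\kappa)^2+\kappa(2-\kappa)\}+O_P(n^{1-2\underline a}).
\end{equation}
Apart from the normalizing constant of the prior, level $J$ therefore contributes at least $\exp\{-N_J^{\lambda_2}-O_P(n^{\lambda_1})\}$ to $Z_n^\kappa(\FF)$.

For $j>J$ all observations exceed $2^{1-j}$, so $\log Z_{j,t}\leq\Delta_n+4n/N_J$. These levels contribute in total at most
\[ O_P(1)\sum_{j>J}(j+1)\exp(-N_j^{\lambda_2})\leq\exp\{-2^{\lambda_2}N_J^{\lambda_2}+O_P(\log n)\}. \]
By \eqref{eq:loglik}, the atoms $g_j$ contribute at most
\[ e^{\Delta_n}\sum_{j\geq2}\exp\bigl(-N_j^{\lambda_3}-\kappa nN_j^{-2a_0}/72\bigr)\leq O_P(1)\exp(-\kappa n^{\lambda_3}/72), \]
as is seen by treating $N_j\geq n$ and $N_j<n$ separately. Since $\lambda_1<\lambda_2<\lambda_3$, both contributions are negligible compared with that of level $J$.

\emph{Selection of $t$.} Some grid point at level $J$ is within $1/(2J)$ of $\kappa$. By \eqref{eq:select}, the total weight of the components with $|t-\kappa|>1/J$, relative to that one, is at most
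\[ (J+1)\exp\bigl\{-\tfrac34N_J^{\lambda_1}J^{-2}+O_P(n^{1-2\underline a})\bigr\}. \]
This tends to zero in probability, because $\lambda_1>1-2\underline a$. When $|t-\kappa|\leq1/J$, the Lipschitz property shows that $N_J^{-a(t)}$ is within a constant factor of $N_J^{-a(\kappa)}$. Now (ii) follows from \eqref{eq:distance}, since $N_J/n$ and $n/N_J$ are $O_P(1)$.
\end{proof}

Taking $a\equiv1/2$ and $a_0$ small gives convergence at the parametric rate for every power in $(0,1]$, while the local support rate has an arbitrarily small exponent. Replacing $B(r)$ by a Hellinger ball in \eqref{eq:support} would not restore the converse: for this prior, \eqref{eq:distance} shows that $-\log G(Mn^{-1/2})$ is at least of order $n^{\lambda_2}$. An increasing function $a$ gives a genuine posterior that is polynomially faster than every pseudo-posterior. A function with a single peak makes any prescribed power polynomially better than all the others. By Proposition~\ref{prop:main}, none of this can happen for a regular prior.

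\end{document}
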